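# Infomax strategies for slowly fluctuating bandits and the cost of information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a player collect nearly maximal reward by seeking only information? For bandits with fixed arms, Reddy, Celani and Vergassola argued that it can, by greedily acquiring information on the highest success probability (Info-p). We answer the question, up to logarithmic factors, for a fixed number of independent Bernoulli arms that fluctuate in time. Their success probabilities follow a symmetric Lévy process of known law, slowed down by a factor $\varepsilon$ and folded into a closed subinterval of $(0,1)$. The least possible regret per play is of order $\varepsilon^{1/2}$, and Thompson sampling attains it. If the small-scale fluctuations have a power-law index $\alpha\in[0,2]$, the regret of Info-p is of order $\varepsilon^{\alpha/(2+\alpha)}$. Within this class, Info-p has the optimal exponent exactly when a Brownian component is present. For arms that are only occasionally redrawn, its regret stays bounded away from zero as $\varepsilon\to0$. The obstruction is not specific to Info-p. Whenever jumps are present, the regret of any strategy times its mean squared error on the highest success probability is at least of order $\varepsilon$.

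## I. Introduction

Information is an attractive substitute for reward. It has an exact monetary value in Kelly's model of gambling [1], and its maximization has been proposed as a principle for sensory systems [2] and for search [3]. The information offered by the next action can also be evaluated without planning ahead.

Reddy, Celani and Vergassola [4] tested this Infomax principle on the multi-armed bandit. Their strategy, Info-p, plays the arm whose outcome is most informative about the highest success probability. An asymptotic argument and simulations indicated that it attains the Lai–Robbins bound [5]. Optimality was later proved for an approximate version with Gaussian rewards [6], and related rules were developed for other bandit problems [7]. The same target of information is used in Bayesian optimization [8].

These works concern an unknown world that stays fixed. The motivation in [4] is broader: it includes fluctuating environments, and asks in which situations Infomax is optimal. When the arms change, knowledge about them decays. Exploration then never ends, and its frequency must be matched to the dynamics. Info-p has no parameter with which to make that match.

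We determine whether it makes the match by itself, for independent arms driven by a slow symmetric Lévy process with power-law behavior at small scales. The answer depends on the roughness of the paths. With any Brownian component, with or without jumps, Info-p is optimal up to logarithmic factors. For the other processes in this class it loses by a power of the rate of change, and we compute the power.

We also identify the cause. Info-p always tracks the highest success probability about as well as any strategy can. Without diffusion, that accuracy is incompatible with optimal reward for every strategy, greedy or not.

We first describe the model and earlier results. We then state the theorems and derive them from four propositions, which are proved in the appendices.

## II. Fluctuating bandits in a nutshell

Fix $K\ge2$ and $0<b<1/2$. The function
$$\varphi(x)=b+(1-2b)\,\mathrm{dist}(x,2\mathbb Z)$$
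folds the real line into $[b,1-b]$. Let $X$ be a symmetric Lévy process [9] with Brownian variance $\sigma^2$ and jump measure $\nu$. Since $\varphi$ has period 2, we take $\nu$ to be supported in $[-1,1]$. We choose the unit of time so that $\sigma^2+\int x^2\nu(dx)=1$. The success probability of arm $i$ at step $t$ is
$$p_i(t)=\varphi\big(\xi_i+X_i(\varepsilon t)\big).\tag{1}$$
The $X_i$ are copies of $X$, the $\xi_i$ are uniform on $[0,2]$, and all are independent. At each fixed time the $p_i(t)$ are independent and uniform on $[b,1-b]$, even conditionally on the paths $X_i$.

Roughness is measured by
$$S(\delta)=\sigma^2+\int_{|x|\le\delta}x^2\,\nu(dx).$$
We say that $X$ has **index** $\alpha\in(0,2]$ if $S(\delta)/\delta^{2-\alpha}$ is bounded above and away from zero for $0<\delta\le1$. It has index $0$ if $\sigma=0$ and $\nu$ is finite. The main examples are as follows.

- Index 2 is equivalent to $\sigma>0$. If also $\nu=0$, the arms are reflected Brownian motions.
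- Lévy flights, with $\sigma=0$ and $\nu(dx)\propto|x|^{-1-\alpha}dx$, have index $\alpha\in(0,2)$.
- If $\sigma=0$ and $\nu$ is uniform on $[-1,1]$, each arm stays constant until it is redrawn from the uniform law. We call this the **switching environment**. Its index is 0.

At step $t$ the player chooses an arm $a_t$ and receives a Bernoulli reward $r_t$ of mean $p_{a_t}(t)$. The choice may be randomized. It may depend on the law of the environment and on the history $H_t$ of earlier plays and rewards. Write
$$M_t=\max_ip_i(t),\qquad V_t=\mathrm{Var}(M_t\mid H_t).$$
Over $n$ steps, the **regret per play** and the **tracking error** are
$$\overline R=\frac1n\sum_{t=1}^n\mathbb E\big[M_t-p_{a_t}(t)\big],\qquad \overline V=\frac1n\sum_{t=1}^n\mathbb E\,V_t .$$

Arms that evolve while unplayed are called restless [10]. Slivkins and Upfal [11] studied reflected Brownian arms. In our notation, their bounds for noisy rewards are of order $\sqrt\varepsilon$ from above, up to logarithms, and of order $\varepsilon$ from below. For piecewise constant arms, the rate $\sqrt\varepsilon$ is known up to logarithms [12]. Other algorithms handle a budget of total variation [13] or adapt to significant changes of the best arm [14]. All of them are designed around reward.

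On the Bayesian side, Min and Russo [15] bound the regret of Thompson sampling by the square root of the entropy rate of the identity of the best arm. For Brownian arms that identity changes with probability of order $\sqrt\varepsilon$ per step, which leads to a bound of order $\varepsilon^{1/4}$ up to logarithms. Thompson sampling can perform poorly when the arms change rapidly [16], and rules that weigh regret against information on future optimal arms have been proposed [17]. We know of no earlier regret analysis of pure Infomax for restless arms.

## III. Results

Throughout, $L=\ln(1/\varepsilon)$, $\varepsilon$ is sufficiently small, and $n\ge1/\varepsilon$ is arbitrary. The positive constants $c$ and $C$ may change from line to line. They and the threshold on $\varepsilon$ depend only on $K$, $b$ and the law of $X$. When $X$ has index $\alpha$, we set
$$v=\varepsilon^{2/(2+\alpha)},\qquad\text{so that}\qquad \varepsilon/v=\varepsilon^{\alpha/(2+\alpha)}.$$

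### A. Info-p and proportional betting

The likelihood of a history factorizes over the arms, so the $p_i(t)$ remain independent given $H_t$. Let $\pi_1,\dots,\pi_K$ have this posterior law. Put $m_i=\mathbb E\pi_i$ and $M=\max_i\pi_i$. The mutual information between $M$ and the outcome of arm $i$ is
$$I_i=\mathbb E\,D\big(\mathbb E[\pi_i\mid M],\,m_i\big),\tag{2}$$
where $D$ is the Bernoulli relative entropy. **Info-p** plays an arm that maximizes $I_i$. This is the rule of [4], applied to the current posterior without approximation.

Let $q_i$ be the posterior probability that arm $i$ is the best, with ties resolved by label. **Proportional betting**, or Thompson sampling [18], plays arm $i$ with probability $q_i$. It provides the benchmark.

**Theorem 1.** *In every environment (1), every strategy has $\overline R\ge c\sqrt\varepsilon$, and proportional betting has $\overline R\le CL^3\sqrt\varepsilon$.*

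No index is assumed here. The optimal exponent is the same for diffusion, jumps and their mixtures.

### B. When Info-p is optimal

**Theorem 2.** *Suppose that $X$ has index $\alpha\in[0,2]$. Then Info-p satisfies*
$$cL^{-2}\,\varepsilon^{\alpha/(2+\alpha)}\le\overline R\le CL^{6}\,\varepsilon^{\alpha/(2+\alpha)}.$$
*In particular, it attains the optimal exponent if and only if $\sigma>0$. Its tracking error is at most $CL^2v$, while every strategy has $\overline V\ge cL^{-3}v$.*

The exponent has a simple heuristic explanation. Measuring an arm to accuracy $\delta$ takes about $\delta^{-2}$ plays, and the arm moves by $\delta$ in about $\delta^\alpha/\varepsilon$ steps. These times agree when $\delta^2=v$. The arm being exploited therefore supplies about $v$ nats per play.

An arm left alone for $\tau$ steps has jumped to the top with probability about $\varepsilon\tau$, and it offers about that much information. Info-p returns to it when $\varepsilon\tau\approx v$. Reward instead calls for balancing the cost $1/\tau$ of checking against the cost $\varepsilon\tau$ of missing a jump. The two prescriptions agree only when $v\approx\sqrt\varepsilon$, which is the diffusive value.

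For switching arms, the logarithms in the lower bound can be removed.

**Theorem 3.** *In the switching environment, Info-p has $\overline R\ge c$.*

Info-p thus forfeits a fixed share of the reward however rare the switches are, while the regret of proportional betting tends to zero.

### C. The cost of information

One might suspect that these losses come from the greediness of Info-p. The next theorem shows that accurate tracking itself causes them.

For $\lambda>0$, define **Info-p with threshold $\lambda$** as follows. If $\max_iI_i\ge\lambda$, play as Info-p does. Otherwise, play an arm that maximizes $q_i$.

**Theorem 4.** *If $\nu\ne0$, every strategy satisfies*
$$\overline R\;\overline V\ge c\,\varepsilon.\tag{3}$$
*If $X$ has index $\alpha$ and $v\le\lambda\le\sqrt\varepsilon$, Info-p with threshold $\lambda$ satisfies*
$$\overline V\le CL^2\lambda,\qquad \overline R\le CL^3\varepsilon/\lambda .$$

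For processes with an index, Theorems 1, 2 and 4 determine the frontier between tracking and reward up to logarithms. It is the arc $(\overline V,\overline R)=(\lambda,\varepsilon/\lambda)$ with $v\le\lambda\le\sqrt\varepsilon$. Info-p lies at one end and optimal reward at the other. The arc shrinks to a point exactly when there is a Brownian component.

### D. From a single play to the long run

The main tool is an inequality for one decision, valid for arbitrary independent posteriors. Bounding the regret of one play by the uncertainty of the played arm is an idea of Russo and Van Roy [19]. The bound below also involves the distance between the arms, and this is what produces the rate $\sqrt\varepsilon$.

**Proposition 1.** *Let $\pi_1,\dots,\pi_K$ be independent with values in $[b,1-b]$. If $a$ maximizes $I_i$, then*
$$\mathrm{Var}\,M\le\tfrac12K^2I_a\le(K^2/b)\,\mathrm{Var}\,\pi_a.\tag{4}$$
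*Given $\lambda>0$ and numbers $z_i\in[0,1]$, put*
$$f_i=|\pi_i-z_i|+\sqrt\lambda,\qquad g=\min_{i\ne j}|\pi_i-\pi_j|,\qquad \Phi_i=\mathbb E\,\frac{f_i^4}{g+f_i}.$$
*The following bounds hold, with $C$ depending only on $K$ and $b$.*

*(a) If $a$ maximizes $I_i$ and $I_a\ge\lambda$, then $\mathbb E(M-\pi_a)\le C\Phi_a/\lambda$.*

*(b) If $\max_iI_i<\lambda$ and $a$ maximizes $q_i$, then $\mathbb E(M-\pi_a)\le C\Phi_a/\lambda$.*

*(c) In all cases, $\sum_aq_a\,\mathbb E(M-\pi_a)\le C\sum_aq_a\Phi_a/\lambda$.*

The $z_i$ are free. We can therefore use simple estimates in their place and never compute the posterior. Let $g_t=\min_{i\ne j}|p_i(t)-p_j(t)|$.

**Proposition 2.** *For every strategy there are estimates $z_i(t)\in[0,1]$, determined by $H_t$, with the following properties. Let $e_t=|p_{a_t}(t)-z_{a_t}(t)|$ and $f_t=e_t+\sqrt\lambda$, where $0<\lambda\le\sqrt\varepsilon$. Then*
$$\frac1n\sum_{t=1}^n\mathbb E\,\frac{f_t^4}{g_t+f_t}\le CL^3\varepsilon.\tag{5}$$
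*If $X$ has index $\alpha$, then also*
$$\frac1n\sum_{t=1}^n\mathbb E\,e_t^2\le CL^2v.\tag{6}$$

**Proposition 3.** *If $X$ has index $\alpha>0$, then for every strategy and every $t\ge C/v$,*
$$\mathbb P\big(V_t<cL^{-3}v\big)\le C\varepsilon .$$

**Proposition 4.** *Consider any strategy. If $\sigma>0$, then $\overline R\ge c\sqrt\varepsilon$. If $\nu\ne0$, then $\overline V\ge c\varepsilon$, and there is a constant $c_0>0$ such that*
$$\tau\overline R+\frac{\min(\overline R,\overline V)}{\varepsilon\tau}\ge c_0\qquad\text{for all integers }1\le\tau\le c_0/\varepsilon.\tag{7}$$

*Proof of Theorem 1.* The lower bound follows from Proposition 4, with $\tau=\lceil\varepsilon^{-1/2}\rceil$ when $\sigma=0$. For the upper bound, apply Proposition 1(c) conditionally on $H_t$, with $\lambda=\sqrt\varepsilon$. Given $H_t$, the arm $a_t$ is independent of the environment. Hence $\sum_aq_a\Phi_a$ is the conditional mean of $f_t^4/(g_t+f_t)$, and (5) concludes. ∎

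*Proof of Theorem 4.* Let $\tau=\lceil2\overline V/(c_0\varepsilon)\rceil$. Since $\overline V\ge c\varepsilon$, we have $\tau\le C\overline V/\varepsilon$. If $\tau\le c_0/\varepsilon$, then (7) gives $\tau\overline R\ge c_0/2$, which implies (3). Otherwise $\overline V\ge c$, and (3) follows from Theorem 1.

For the threshold rule, either (a) or (b) of Proposition 1 applies at each step, so (5) bounds the regret. By (4), $V_t\le C\lambda+C\,\mathbb E[e_t^2\mid H_t]$. The bound on $\overline V$ follows from (6). ∎

*Proof of Theorem 2.* For Info-p, (4) and (6) give $\overline V\le CL^2v$. The lower bound on $\overline V$ for arbitrary strategies comes from Proposition 3 if $\alpha>0$ and from Proposition 4 if $\alpha=0$.

If $\alpha<2$, then $\nu\ne0$, and (3) gives $\overline R\ge cL^{-2}\varepsilon/v$. If $\alpha=2$, Theorem 1 gives the lower bound.

The upper bound on $\overline R$ is trivial for $\alpha=0$. For $\alpha>0$, take $\lambda=c'L^{-3}v$ with $c'$ small. By (4) and Proposition 3, the event $\max_iI_i<\lambda$ has probability at most $C\varepsilon$ at each step $t\ge C/v$. Outside this event Proposition 1(a) applies. Therefore
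$$\overline R\le\frac{CL^3\varepsilon}{\lambda}+C\varepsilon+\frac{C}{vn}\le\frac{CL^6\varepsilon}{v}.\qquad∎$$

Theorem 3 is proved in Appendix F.

## IV. Conclusion

In the environments considered here, Info-p sets its rate of exploration by comparison with the information that the exploited arm keeps supplying. Diffusion supplies about $\sqrt\varepsilon$ nats per play, which is also the level called for by reward. Processes of lower index supply less, and Info-p then checks the other arms too often. Inequality (3) shows that any strategy that tracks the highest success probability equally well pays the same price. Ignoring gains of information below $\sqrt\varepsilon$ restores the optimal exponent.

We have not optimized the powers of $L$ or the dependence on $K$ and $b$. In particular, we do not claim that Info-p is within a constant factor of optimal under diffusion. The analysis also relies on independent arms and on a known law of motion.

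## Appendix A: One play of Info-p

We prove (4) and parts (a) and (b) of Proposition 1. Write
$$x=\mathbb EM,\qquad V=\mathrm{Var}\,M,\qquad J_i=\mathrm{Var}\,\mathbb E[\pi_i\mid M],\qquad J=\max_iJ_i.$$
The notation $\mathbb E[Z;F]$ stands for $\mathbb E[Z\mathbf 1_F]$.

### 1. Information and variance

Inserting $2(p-q)^2\le D(p,q)\le(p-q)^2/[q(1-q)]$ in (2) gives
$$2J_i\le I_i\le2J_i/b.\tag{A1}$$

The Efron–Stein inequality [20] states that $V\le\sum_i\mathbb E\,\mathrm{Var}(M\mid\pi_j,\,j\ne i)$. With the other arms fixed, $M$ is a nondecreasing 1-Lipschitz function $h(\pi_i)$. If $\pi_i'$ is an independent copy of $\pi_i$, then
$$\big(h(\pi_i)-h(\pi_i')\big)^2\le\big(h(\pi_i)-h(\pi_i')\big)(\pi_i-\pi_i').$$
Thus the conditional variance of $M$ is at most its conditional covariance with $\pi_i$. By independence and Cauchy–Schwarz,
$$V\le\sum_i\mathrm{Cov}(\pi_i,M)\le K\sqrt{JV},\qquad\text{so}\qquad V\le\sum_i\mathrm{Cov}(\pi_i,M)\le K^2J.\tag{A2}$$
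Together with (A1) and $J_a\le\mathrm{Var}\,\pi_a$, this proves (4).

Writing $M=\int_0^1\mathbf 1\{M>u\}\,du$ and using independence, we also obtain
$$\mathrm{Cov}(\pi_j,M)=\int_0^1\mathbb P\Big(\max_{i\ne j}\pi_i\le u\Big)\,\mathbb E[\pi_j-m_j;\,\pi_j>u]\,du.\tag{A3}$$
The integrand is nonnegative.

### 2. A lower bound on $\Phi_a$

Put $s_a^2=\mathbb Ef_a^2$. Then $s_a^2\ge\lambda$, $s_a^2\ge\mathrm{Var}\,\pi_a$ and $s_a\ge|m_a-z_a|$.

**Lemma.** *Let $G\ge\sqrt\lambda$. Suppose that, with probability at least $1/4$, some arm $j\ne a$ satisfies $|\pi_j-z_a|\le C_1G$. Then, with $c$ depending only on $C_1$,*
$$\Phi_a\ge c\lambda s_a^2/G\qquad\text{and}\qquad\Phi_a\ge cG\,\mathbb E[f_a^2;\,f_a\ge G/4].$$

*Proof.* The event in the hypothesis is independent of $\pi_a$. On it, $g+f_a\le2f_a+C_1G$. Since $f_a$ and $G$ are both at least $\sqrt\lambda$, this is at most $(2+C_1)Gf_a^2/\lambda$, which gives the first bound. When $f_a\ge G/4$, it is also at most $(2+4C_1)f_a$, which gives the second. ∎

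### 3. Proof of (a) and (b)

Set
$$s=s_a,\qquad d=x-m_a,\qquad Y=\max_{j\ne a}\pi_j,\qquad B=K^2/b,\qquad A=4\sqrt{KB}.$$
We must show that $\Phi_a\ge c\lambda d$. By (A1), $J\le J_a/b$ under (a) and $J\le\lambda/2$ under (b). In both cases (A2) gives
$$V\le\sum_i\mathrm{Cov}(\pi_i,M)\le Bs^2.\tag{A4}$$

**Case I: $d\ge As$.** This case cannot occur under (b). There, the event $\pi_a=M$ has probability at least $1/K$, and on it $d\le|M-x|+|\pi_a-m_a|$. Hence $d\le\sqrt K(\sqrt V+s)<As$.

So (a) holds, and we have $V\le BJ_a$ and $J_a\ge b\lambda/2$. Let $y=m_a+d/2=x-d/2$. Chebyshev's inequality gives $\mathbb P(\pi_a\le y)\ge1/2$. Using independence and Chebyshev's inequality again,
$$\mathbb P(Y\le y)\le2\,\mathbb P(M\le y)\le\frac{8V}{d^2}\le\frac14,\qquad \mathbb P(Y\ge x+d/2)\le\frac18.\tag{A5}$$

Let $T(u)=\mathbb E[(\pi_a-m_a)^2;\,\pi_a>u]$. By Jensen's inequality, $J_a$ is at most the second moment of $\mathbb E[\pi_a-m_a\mid M,Y]$. Given $Y=u$, the value of $M$ reveals $\pi_a$ if $\pi_a>u$, and otherwise reveals only that $\pi_a\le u$. For $u>y$, the conditional second moment is therefore
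$$T(u)+\frac{\big(\mathbb E[\pi_a-m_a;\,\pi_a>u]\big)^2}{\mathbb P(\pi_a\le u)}\le\frac{T(u)}{\mathbb P(\pi_a\le u)}\le2T(y).$$
For $u\le y$ it is at most $s^2$. Consequently
$$J_a\le2T(y)+8Vs^2/d^2\le2T(y)+J_a/2,$$
and so $T(y)\ge b\lambda/8$.

When $\pi_a>y$, we have $f_a\ge\pi_a-m_a-s\ge(\pi_a-m_a)/2\ge d/4$. Thus $\mathbb E[f_a^2;\,f_a\ge d/4]\ge T(y)/4$. By (A5), $|Y-z_a|\le2d$ with probability at least $1/2$. The second bound of the Lemma, with $G=d$, gives $\Phi_a\ge c\lambda d$.

**Case II: $d<As$.** Let $y_0$ be a median of $Y$, and put $G=\max(x-y_0,\,8\sqrt B\,s)$. By (A4), $G\ge8\sqrt V$. Hence $|Y-x|\le G$ with probability at least $1/2-1/64$. On that event $|Y-z_a|\le G+d+s\le CG$. The Lemma gives $\Phi_a\ge c\lambda s^2/G$, so it remains to prove
$$d\le Cs^2/G.\tag{A6}$$

This is immediate if $G=8\sqrt B\,s$. Suppose that $G=x-y_0$. For $j\ne a$ we have $\mathbb P(\pi_j\le y_0)\ge1/2$, and therefore
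$$m_j\le x-G/2+\mathbb E(M-x)_+\le x-3G/8.$$
Split the integral
$$d=\mathbb E(Y-\pi_a)_+=\int_0^1\mathbb P(\pi_a\le u)\,\mathbb P(Y>u)\,du$$
at $u=x-G/4$. Since $(w-G/4)_+\le w^2/G$ for all real $w$, the lower part is at most
$$\mathbb E(x-\pi_a)^2/G\le(1+A^2)s^2/G.$$
For $u\ge x-G/4$ and $j\ne a$, the integrand of (A3) is at least
$$\tfrac12\,\mathbb P(\pi_a\le u)\cdot\tfrac G8\,\mathbb P(\pi_j>u).$$
Summing over $j\ne a$ and using (A4) bounds the upper part by $16Bs^2/G$. This proves (A6). ∎

## Appendix B: One play of proportional betting

We prove Proposition 1(c). Relabel the arms so that $q_1\ge1/K$, and write $s=s_1$. Let $\chi_a$ be the indicator that arm $a$ is the best. Since $\sum_a\chi_a=1$,
$$\sum_aq_a\,\mathbb E(M-\pi_a)=\sum_a\mathrm{Cov}(\pi_a,\chi_a)=\sum_{a\ne1}\mathrm{Cov}(\pi_a-\pi_1,\chi_a).\tag{B1}$$

Fix $a\ne1$. Choose $u$ with $\mathbb P(f_a>u)\le1/(2K)\le\mathbb P(f_a\ge u)$, and set
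$$G=\max(z_1-z_a,\,u,\,s),\qquad T=\mathbb E[f_a^2;\,f_a\ge G/4],\qquad Z=s^2/G+\sqrt{q_aT}.$$
Markov's inequality gives $\mathbb P(f_1>2\sqrt K s)\le1/(4K)$. With positive probability, then, arm 1 is the best while $f_a\le u$ and $f_1\le2\sqrt Ks$. This forces $z_a-z_1\le u+2\sqrt Ks$, so $|z_a-z_1|\le CG$.

It follows that the events $|\pi_a-z_1|\le CG$ and $|\pi_1-z_a|\le CG$ each have probability at least $1/2$. The Lemma yields $\Phi_1\ge c\lambda s^2/G$ and $\Phi_a\ge cGT$. Using $s^2\ge\lambda$ and the inequality between arithmetic and geometric means,
$$\frac{q_1\Phi_1+q_a\Phi_a}{\lambda}\ge c\Big(\frac{s^2}G+\frac{q_aGT}\lambda\Big)\ge cZ.\tag{B2}$$

We next check that $q_aG\le CZ$.

- If $G=s$, then $q_aG\le s^2/G$.
- If $G=u$, then $T\ge G^2/(2K)$, so $q_aG\le\sqrt{2Kq_aT}$.
- If $G=z_1-z_a$, arm $a$ can be the best only if $f_a\ge G/2$ or $f_1\ge G/2$. Hence $q_aG^2\le8\max(T,s^2)$, which gives $q_aG\le\sqrt{8q_aT}$ or $q_aG\le8s^2/G$.

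Finally, Cauchy–Schwarz gives
$$|\mathrm{Cov}(\pi_1,\chi_a)|\le s\sqrt{q_a}\le s^2/G+q_aG,$$
$$\mathrm{Cov}(\pi_a,\chi_a)\le\mathbb E[f_a\chi_a]+q_a\mathbb Ef_a\le q_aG+2\sqrt{q_aT}.$$
The term of index $a$ in (B1) is thus at most $CZ$. Apply (B2) and sum over $a$. ∎

## Appendix C: Estimating the played arm

We prove Proposition 2. The estimate is built by intersecting confidence intervals, a method of Lepski and of Goldenshluger and Nemirovski [21]. The rarity of near-ties is used as in margin conditions for bandits with covariates [22].

### 1. The estimate

Let $N=\lceil1/\varepsilon\rceil$ and $w_k=\sqrt{2L/k}$. Consider the plays of arm $i$ during $[t-N,t)$, and let $\mu_k$ be the mean reward of the last $k$ of them. Starting from $[0,1]$, intersect successively with $[\mu_k-2w_k,\mu_k+2w_k]$ for $k=1,2,\dots$, as far as plays are available. Let $z_i(t)$ be the midpoint of the last nonempty intersection.

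Call step $t$ *regular* if, for every arm $i$ and every available $k$, the mean of $r_u-p_i(u)$ over those $k$ plays is at most $w_k$ in absolute value. These plays are the first $k$ plays of arm $i$ from some starting time in $[t-N,t)$. For a fixed arm, starting time and $k$, the Azuma–Hoeffding inequality, applied conditionally on the environment, bounds the probability of failure by $2e^{-2kw_k^2}=2\varepsilon^4$. A step is therefore irregular with probability at most $2KN^2\varepsilon^4\le C\varepsilon^2$. The summands in (5) and (6) are bounded, so irregular steps contribute at most $C\varepsilon^2$.

### 2. Epochs

For $0<\delta\le1$, divide time into *$\delta$-epochs*. A new epoch begins as soon as some $X_i(\varepsilon t)$ differs by more than $\delta$ from its value at the start of the current epoch, or the current epoch has lasted $N$ steps. The epochs depend on the paths $X_i$ only, and their lengths are independent and identically distributed.

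Removing the jumps larger than $\delta$ and applying Doob's inequality to the remaining martingale gives
$$\mathbb P\Big(\sup_{u'\le u}|X(u')|>\delta\Big)\le u\,h(\delta),\qquad h(\delta)=\frac{S(\delta)}{\delta^2}+\nu(|x|>\delta).$$
We always have $h(\delta)\le\delta^{-2}$. If $X$ has index $\alpha$, then $h(\delta)\le C\delta^{-\alpha}$. For $\alpha=0$ this is clear. For $\alpha>0$ it follows by summing $\nu(\delta<|x|\le2\delta)\le S(2\delta)/\delta^2$ over dyadic scales.

Whenever $h(\delta)\le C\delta^{-\beta}$ with $\beta\ge0$, the mean length of an epoch is thus at least $c\delta^\beta/\varepsilon$. Let $Z_\delta$ be the number of epochs meeting $[1,n]$. Their total length is at most $n+N$, so Wald's identity gives
$$\mathbb EZ_\delta\le C\varepsilon n\,\delta^{-\beta}.\tag{C1}$$
This holds with $\beta=2$ always, and with $\beta=\alpha$ if $X$ has index $\alpha$.

Within a $\delta$-epoch, each $p_i$ varies by at most $2\delta$. Let $k=\lfloor L/(2\delta^2)\rfloor$, so that $2\delta\le w_k\le3\delta$. Suppose that step $t$ is regular and that $a_t$ has already been played $k$ times in the current epoch. Then the first $k$ intervals all contain $p_{a_t}(t)$, and hence $e_t\le4w_k\le12\delta$. We conclude that
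$$\text{each $\delta$-epoch has at most $KL/\delta^2$ regular steps with $e_t>12\delta$.}\tag{C2}$$

### 3. Summing over scales

Conditionally on the paths $X_i$, the arms at any given time are independent and uniform. Hence
$$\mathbb E\big[(g_t+\delta)^{-1}\mid X_1,\dots,X_K\big]\le CL\qquad\text{for }\delta\ge\varepsilon.\tag{C3}$$

Let $\delta_0$ be the least power of 2 with $\delta_0\ge\varepsilon^{1/4}$. Note that $\sqrt\lambda\le\delta_0$. The function $f^4/(g+f)$ increases with $f$. By (C3), the steps with $f_t\le13\delta_0$ contribute at most $CL\varepsilon$ to (5).

Every other step has $13\delta<f_t\le26\delta$ for some dyadic $\delta\in[\delta_0,1]$, and then $e_t>12\delta$. If $t_0$ is the first step of its $\delta$-epoch, then $g_t\ge g_{t_0}-4\delta$, so
$$\frac{f_t^4}{g_t+f_t}\le\frac{C\delta^4}{g_{t_0}+\delta}.$$
The starting times of the epochs are determined by the paths $X_i$. By (C1)–(C3), the regular steps at scale $\delta$ contribute at most
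$$C\cdot\frac{\varepsilon}{\delta^2}\cdot\frac L{\delta^2}\cdot\delta^4L=CL^2\varepsilon.$$
There are at most $CL$ scales, which proves (5).

For (6), let $\delta_1$ be the least power of 2 with $\delta_1\ge\sqrt v$. Steps with $e_t\le12\delta_1$ contribute at most $Cv$. By (C1) and (C2), the regular steps with $12\delta<e_t\le24\delta$, for a dyadic $\delta\ge\delta_1$, contribute at most $CL\varepsilon\delta^{-\alpha}\le CLv$. Summing over scales completes the proof. ∎

## Appendix D: Uncertainty that no strategy can remove

We prove Proposition 3. The most recent small fluctuations spread out the value of $M_t$, yet they leave almost no trace in the rewards.

Set $\eta=1/(40K)$ and $s^2=c_1v/L^3$, with $c_1$ small. Define the real number $\tau$ by $\varepsilon\tau S(\eta s)=s^2$. The index assumption gives
$$\tau\le Cs^\alpha/\varepsilon\le C/v,\qquad \tau s^2\le Cc_1/L^3.\tag{D1}$$
Fix $t\ge\tau$. Let $W_i$ consist of the Brownian part and the compensated jumps of size at most $\eta s$ that $X_i$ accumulates during $[\varepsilon(t-\tau),\varepsilon t]$. By the Lévy–Itô decomposition [9], $W=(W_i)$ is independent of the $\sigma$-field $\mathcal G$ generated by the $\xi_i$ and the $X_i-W_i$. Each endpoint $W_i(\varepsilon t)$ has variance $s^2$.

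### 1. Spread of the maximum

We have $\mathbb Ee^{\pm W_i(\varepsilon t)/s}\le e$. By Doob's inequality, the event $\Omega$ that $\sup|W_i|\le sL$ for all $i$ has probability at least $1-C\varepsilon$.

Write $W_i(\varepsilon t)$ as a sum of $m$ independent copies of an increment $Z$. The Berry–Esseen theorem [23] bounds the Kolmogorov distance between $W_i(\varepsilon t)/s$ and a standard normal variable by $m\mathbb E|Z|^3/s^3$. Here $m\mathbb EZ^2=s^2$ and $m\mathbb EZ^4\le\eta^2s^4+3s^4/m$. Applying Cauchy–Schwarz and letting $m\to\infty$ shows that the distance is at most $\eta$. Thus $W_i(\varepsilon t)$ falls in any given interval of length $\eta s$ with probability at most $3\eta$.

A translate of $\varphi$ has at most three linear pieces on $[-1,1]$. Given $\mathcal G$, the value $p_i(t)$ therefore lies in any given interval of length $\ell=(1-2b)\eta s$ with probability at most $9\eta+s^2\le10\eta$.

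From now on, condition on $\mathcal G$ and $\Omega$, and let $\mu$ be the resulting law of $W$. A union bound over the arms gives
$$\mu(M_t\in U)\le1/2\qquad\text{for every interval $U$ of length $\ell$.}\tag{D2}$$

### 2. Effect of the observations

Let $Q$ be the law of $H_t$ when the same strategy is run with $W$ replaced by zero. Let $\Lambda(W,H_t)$ be the likelihood ratio of the true law given $W$ with respect to $Q$.

The logarithm of $\Lambda$ is a sum of at most $\tau$ terms. Each is at most $CsL$ in absolute value, and its conditional mean under $Q$ lies in $[-Cs^2L^2,0]$. By Hoeffding's lemma [20] and (D1), for $c_1$ small and $|\beta|\ge1$,
$$\mathbb E_Q\Lambda^\beta\le\exp(C\beta^2\tau s^2L^2)\le\exp\big(\beta^2/(2L)\big).\tag{D3}$$

Let $F$ be the set of histories for which $\int(\Lambda^{2L}+\Lambda^{-2L})\,d\mu\le e^{4L}$. Markov's inequality gives $Q(F^c)\le2\varepsilon^2$. By Cauchy–Schwarz and (D3) with $\beta=2$, the true probability of $F^c$ is at most $C\varepsilon$.

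On $F$ we have $\int\Lambda\,d\mu\le e^2$ and $\mu(\Lambda<e^{-3})\le\varepsilon^2\le1/4$. The posterior density of $W$ with respect to $\mu$ is then at least $e^{-5}$ on a set of $\mu$-measure at least $3/4$. By (D2), the posterior of $M_t$ has mass at least $e^{-5}/4$ outside any interval of length $\ell$.

We have shown that $\mathrm{Var}(M_t\mid\mathcal G,\mathbf 1_\Omega,H_t)\ge cs^2$ on an event $F'$ of probability at least $1-C\varepsilon$. The law of total variance gives $V_t\ge cs^2\,\mathbb P(F'\mid H_t)$. By Markov's inequality, $\mathbb P(F'\mid H_t)\ge1/2$ except with probability $C\varepsilon$. ∎

## Appendix E: Lower bounds for all strategies

We prove Proposition 4. The *position* of arm $i$ is $\xi_i+X_i(\varepsilon t)$ modulo 2.

### 1. Diffusion

Let $\sigma>0$, $s=c_1\varepsilon^{1/4}$ and $\tau=s^2/(\sigma^2\varepsilon)$. Fix $t\ge\tau$. Let $W$ be the Brownian displacement of arm 1 accumulated during $[\varepsilon(t-\tau),\varepsilon t]$, and condition on the rest of the environment.

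Compare the true law of $(W,H_t,a_t)$ with the law $Q$ in which rewards are generated with $W$ deleted. Their relative entropy is at most $C\tau s^2\le Cc_1^4$. For $c_1$ small, Pinsker's inequality bounds their total variation distance by $1/20$.

Let $y_i$ be the positions at step $t$ with $W$ deleted. With probability at least $cs$,
$$y_2\in[0.4,0.6],\qquad|y_1-y_2|\le s/2,\qquad y_j\in[0,0.2]\quad(j\ge3).$$
In this configuration, playing arm 1 loses at least $(1-2b)s/2$ if $W(\varepsilon t)\in[-2s,-s]$. Playing any other arm loses at least as much if $W(\varepsilon t)\in[s,2s]$.

Under $Q$ the choice $a_t$ is independent of $W$, so such a loss has probability greater than $1/8$. Its true probability is at least $1/8-1/20$. Every step $t\ge\tau$ thus has expected regret at least $cs^2$. Since $\tau\le n/2$, we obtain $\overline R\ge c\sqrt\varepsilon$.

### 2. Jumps

Let $\nu\ne0$. Choose $x_0\in(0,1]$ in the support of $\nu$, and put $\kappa=x_0/20$ and $\gamma=(1-2b)x_0/4$. Consider the window of steps $t_0+1,\dots,t_0+\tau$, where $\varepsilon\tau$ is below a small constant. Call a jump of arm 1 during $(\varepsilon t_0,\varepsilon(t_0+\tau)]$ *marked* if its size is within $\kappa$ of $x_0$. Marked jumps form a Poisson process of finite positive rate, independent of the rest of the environment.

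Let $A$ be the event that the following three conditions hold.

- At step $t_0$, the position of arm 2 is within $\kappa$ of $x_0/2$.
- At step $t_0$, all other positions are within $\kappa$ of 0.
- With the marked jumps deleted, no position moves by more than $\kappa$ during the window.

Then $\mathbb P(A)\ge c$. On $A$, arm 2 leads by at least $\gamma$ if there is no marked jump. After exactly one marked jump, arm 1 leads by at least $\gamma$, and $M_t$ is higher by at least $\gamma$ than it would have been.

Couple the real run to a reference run with the marked jumps deleted, using the same random numbers for rewards and decisions. The reference run is independent of the marked jumps. Let $F\subset A$ be the event that $A$ holds and the reference run does not play arm 1 in the window.

With probability at least $1/2$ there is no marked jump, and the two runs coincide. The expected regret in the window is therefore at least $c\,\mathbb P(A\setminus F)$.

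On $F$, the two runs have the same history throughout the window, whatever the marked jumps are. With probability between $c\varepsilon\tau$ and $1/2$, there is exactly one marked jump and it falls in the first half of the window. In that case each step of the second half loses at least $\gamma$.

Moreover, on $F$ the estimate $\mathbb E[M_t\mid H_t]$ is the same with and without this jump. At each step of the second half, its two squared errors sum to at least $\gamma^2/2$. Both the expected regret and the sum of $\mathbb EV_t$ over the window are therefore at least $c\varepsilon\tau^2\,\mathbb P(F)$.

Since $\mathbb P(A\setminus F)+\mathbb P(F)\ge c$, summing over $\lfloor n/\tau\rfloor$ disjoint windows gives (7). For $\tau=1$, the history $H_{t_0+1}$ never depends on the marked jumps. We may then replace $F$ by $A$ in the bound on the squared error, which gives $\overline V\ge c\varepsilon$. ∎

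## Appendix F: Info-p with switching arms

We prove Theorem 3. Between consecutive steps, each arm is redrawn with probability $\rho=1-e^{-3\varepsilon}$. We show that a steadily played arm typically has posterior variance of order $\varepsilon$, while an arm neglected for $\tau$ steps makes $V_t$ at least of order $\varepsilon\tau$. By (4), Info-p cannot allow both when $\tau$ is a large constant.

The constants $c_2\le1/4$ (small), $A$ (large) and the integer $\tau\ge4$ (large) are chosen at the end, in that order. Let $w=2^J$ be the largest power of 2 not exceeding $c_2/\varepsilon$, and fix $t>2w$.

### 1. A steadily played arm

For $0\le j\le J$, let $\mu_{ij}$ be the mean reward of arm $i$ in the window $[t-2^j,t)$. Let $y_i$ be its mean reward in $[t-2w,t-w)$. Empty means are set to zero. Let $F_i$ be the event, determined by $H_t$, that arm $i$ occupies at least half of each of these windows and that
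$$|\mu_{ij}-y_i|\le2A\,2^{-2j/5}\qquad(0\le j\le J).$$

Call a window of length $\ell$ *noisy* for arm $i$ if the sum of $r_u-p_i(u)$ over its plays in the window exceeds $A\ell^{3/5}/2$ in absolute value. Conditionally on the environment, this has probability at most $2\exp(-A^2\ell^{1/5}/2)$.

We claim that
$$\mathbb E\big[(p_i(t)-\mu_{iJ})^2;\,F_i\big]\le C'\varepsilon,\tag{F1}$$
where $C'$ may depend on $c_2$ and $A$, but not on $\tau$.

The event that arm $i$ is not redrawn in $(t-w,t]$ contributes at most $1/w$, because the noise sum over $[t-w,t)$ has variance at most $w/4$. Otherwise, suppose that the last redraw falls in $(t-m-1,t-m]$, with $0\le m<w$. Each value of $m$ has probability at most $\rho$, and $m=0$ contributes at most $\rho$.

For $m\ge1$, take $j$ with $2^j\le m<2^{j+1}$. Unless the window of length $2^j$ is noisy, $F_i$ implies
$$|p_i(t)-y_i|\le3A\,2^{-2j/5},\qquad|p_i(t)-\mu_{iJ}|\le5A\,2^{-2j/5}.$$
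Given $m$, the value $p_i(t)$ is uniform and independent of $y_i$. The first inequality thus has probability at most $CA\,2^{-2j/5}$. This value of $m$ contributes at most
$$\rho\Big[CA^3\,2^{-6j/5}+2\exp\big(-A^22^{j/5}/2\big)\Big].$$
The bracket is summable over $m\ge1$, which proves (F1). By (4), after enlarging $C'$, Info-p satisfies
$$\mathbb E[V_t;\,F_{a_t}]\le C'\varepsilon.\tag{F2}$$

### 2. A neglected arm

The variable $1-b-\mathbb E[M_t\mid H_t]$ lies in $[0,1]$ and has mean $2c_1$, where $c_1=(1-2b)/(2K+2)$. Hence the event $G_t$ that it is at least $c_1$ has probability at least $c_1$.

Suppose that some arm was not played during $[t-\tau,t)$. Given $H_t$, it has been redrawn in the last $\tau$ steps with probability $1-e^{-3\varepsilon\tau}\ge\varepsilon\tau$. It then exceeds $1-b-c_1/2$ with probability at least $c_1/2$. On $G_t$, this gives
$$V_t\ge c_1^3\,\varepsilon\tau/8.\tag{F3}$$

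### 3. Frequency of suboptimal plays

Let $\theta$ be the expected fraction of the $n$ steps at which a suboptimal arm is played. Since $\mathbb P(g_t\le\delta)\le C\delta$, we have $\theta\le\overline R/\delta+C\delta$ for every $\delta>0$. It therefore suffices to bound $\theta$ below by a constant.

Call $t$ *steady* if, in every interval of steps ending at $t$, the proportion of suboptimal plays is less than $1/(2\tau)$. Working backward from $n$, we can cover the unsteady steps by disjoint intervals in which this proportion is at least $1/(2\tau)$. Their expected number is thus at most $2\tau\theta n$.

Suppose that $t$ is steady, that no arm is redrawn in $(t-2w,t]$, and that none of the windows above is noisy for any arm. Then $a_t$ is the best arm throughout $[t-2w,t]$, the event $F_{a_t}$ holds, and no other arm was played in $[t-\tau,t)$. If $G_t$ also holds, so does (F3).

Choose $t$ uniformly in $(2w,n]$, which contains at least $n/2$ steps. By (F2) and Markov's inequality,
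$$c_1\le\mathbb P(G_t)\le4\tau\theta+6Kc_2+4K\sum_{j\ge0}\exp\big(-A^22^{j/5}/2\big)+\frac{8C'}{c_1^3\tau}.$$
Choose $c_2$, then $A$, then $\tau$, so that each of the last three terms is at most $c_1/4$. This gives $\theta\ge c_1/(16\tau)$. ∎
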